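\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hG}{\hat{G}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hu}{\hat{u}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\allowdisplaybreaks

\begin{document}
\title{Two Mechanisms of Invariance: A Global Normal Form for Connected Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is invariant under a group of input transformations if each transformation can be compensated by a change of the initial state. For one-parameter groups, Lang proposed that this is always achieved by an integral feedback which estimates and undoes the transformation. We show that this claim fails globally, and replace it by a theorem for arbitrary connected Lie groups and any number of inputs and outputs. An analytic, accessible and observable system has a global normal form, consisting of an integral feedback on a possibly enlarged group modulo a compact symmetry, if and only if it is invariant and its rates satisfy a one-sided boundedness condition. Saturating systems always satisfy this condition. For groups without nontrivial compact subgroups, such a system is either a pure integral feedback, or some one-parameter subgroup merely rotates its states. We determine exactly which of these groups exclude the second mechanism for saturating systems that ignore no one-parameter subgroup. In particular, within the analytic, accessible and observable class, Lang's normal form holds globally for every scale-invariant system whose rates depend on the input and extend smoothly to zero input, provided that the remaining states may form a manifold.
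\end{abstract}

\section{Introduction}
Many sensory systems respond to relative rather than absolute changes of a stimulus. This property is known as fold-change detection or scale-invariance \cite{Goentoro2009,Shoval2010}. It was extended to other input transformations in \cite{Shoval2011}, where invariance of an irreducible analytic system was shown to be equivalent to the existence of compensating state transformations. In \cite{Lang2017}, it was related to the zeros of nonlinear systems.

Lang \cite{Lang2021} asked how invariance is achieved. His Theorem~1 states that a system with scalar input and output is invariant under a one-parameter group if and only if it can be transformed into an integral feedback which estimates the transformation and removes it from the input. The proof applies canonical coordinates to the state transformations. In general, these coordinates exist only locally, and only where the generator does not vanish. Indeed, the statement is false as a global one: Section~\ref{sec:examples} gives two irreducible, globally stable, planar counterexamples.

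Related decompositions are classical in geometric control and equivariant dynamics. Grizzle and Marcus \cite{Grizzle1985} decompose control systems on which a Lie group acts freely and properly, and their result is global when a section exists. The recent extension to weak symmetries \cite{Welde2026} also assumes a free and proper action. Compact isotropy is treated near a group orbit in \cite{Krupa1990,Fiedler1996}, again for proper actions. All of these results start from a well-behaved action on the states. In the present problem, only the action on the inputs is given, and the induced action on the states need be neither free nor proper.

In this article, we derive the required structure from the input/output behavior and the growth of the rates. For irreducible analytic systems and connected Lie groups, Theorem~\ref{thm:main} gives a necessary and sufficient condition for a global normal form with two ingredients, an integral feedback and a compact symmetry. For groups without nontrivial compact subgroups, Theorem~\ref{thm:strict} decides from a single orbit whether the feedback alone suffices, and Theorem~\ref{thm:groups} identifies the groups for which it always does, given semibounded rates and no ignored transformations. Two corollaries establish the pure feedback form for broad classes of kinetic models.

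Our main step is to show that accessibility, observability and a one-sided bound on the rates force the state transformations to be isometries of some metric. The strategy is modeled on H.~Cartan's theorem on automorphisms of bounded domains and its proof by invariant metrics (see \cite{Kobayashi1972}).

\section{Background and Notation}\label{sec:background}
We consider systems
\begin{equation}\label{system}
\frac{d}{dt}x(t)=f(x(t),u(t)),\qquad y(t)=h(x(t)),
\end{equation}
with $x(t)\in X$, $u(t)\in U$ and $y(t)\in\R^q$. Here, $X$ and $U$ are connected analytic manifolds without boundary, for instance connected open subsets of $\R^n$ and $\R^m$, and $n=\dim X\geq1$. The maps $f$ and $h$ are analytic. Inputs are piecewise continuous, and solutions are assumed to exist for all $t\geq0$. We write $y(t,x,u)$ for the output with initial state $x$, and $\Phi^u_t$ for the flow of $f_u=f(\cdot,u)$, $u\in U$.

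As in \cite{Shoval2011}, the system is \emph{irreducible} if it is accessible and observable. Accessibility means that the $f_u$ and their iterated Lie brackets span every tangent space. By Chow's theorem, any two states are then joined by finitely many forward and backward arcs of the flows $\Phi^u$. Observability means that any two states are distinguished by some input. Irreducibility is also invoked in the proof in \cite{Lang2021}.

Let $G$ be a connected Lie group with Lie algebra $\fg$, acting analytically on $U$ by maps $\pi_g$. The system is \emph{invariant} if, for all $x\in X$ and $g\in G$, there is an $x'\in X$ such that
\begin{equation}\label{invariance}
y(\cdot,x,u)=y(\cdot,x',\pi_gu)\quad\text{for all inputs }u.
\end{equation}
(In \cite{Lang2021}, the input is quantified before $x'$, but the notion is identified with equivariance, and hence with ours.) For an observable system, $x'$ is unique. We denote it by $\rho_g(x)$. Uniqueness gives $\rho_1=\mathrm{id}$ and $\rho_{gg'}=\rho_g\circ\rho_{g'}$.

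For a word $w=(u_1,\ldots,u_k)$ in $U$, $k\geq0$, put $\varphi_w=L_{f_{u_1}}\cdots L_{f_{u_k}}h$, where $L$ is the Lie derivative, and put $gw=(\pi_gu_1,\ldots,\pi_gu_k)$. The response to a piecewise constant input is analytic in the durations, and its derivatives at zero are of the form $\varphi_w(x)$. Other inputs can be approximated by piecewise constant ones. Hence (\ref{invariance}) is equivalent to
\begin{equation}\label{words}
\varphi_w(x)=\varphi_{gw}(x')\quad\text{for all words }w.
\end{equation}
Similarly, two states are indistinguishable if and only if all $\varphi_w$ agree on them. The next lemma is essentially known \cite{Hermann1977,Sussmann1977}.

\begin{lemma}\label{lem:rank}
Let the system be irreducible, $x\in X$, and $W\subseteq U$ nonempty and open. Then the $f_u$, $u\in W$, and their iterated brackets span $T_xX$. The differentials of the components of the $\varphi_w$, with $w$ a word in $W$, span $T_x^*X$.
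\end{lemma}
\begin{proof}
Brackets and differentials at $x$ depend analytically on $(u_1,\ldots,u_k)\in U^k$. A linear relation valid on $W^k$ thus holds on $U^k$, so we may take $W=U$. The first claim is then accessibility.

Let $N_x$ be the common kernel of all $D\varphi_w(x)$. For $v\in N_x$, the analytic function $t\mapsto D(\varphi_w\circ\Phi^u_t)(x)v$ vanishes at $0$ with all derivatives. Hence the flows preserve $N$ in both time directions, and $N$ has constant rank by Chow's theorem. If this rank were positive, a nonconstant integral curve of a local section of $N$ would consist of indistinguishable states.
\end{proof}

Differentiability of the individual maps $\rho_g$ goes back to \cite{Shoval2011}. We also need regularity in $g$.

\begin{lemma}\label{lem:action}
For an irreducible invariant system, the map $(g,x)\mapsto\rho_g(x)$ is analytic, and
\begin{equation}\label{equivariance}
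(\rho_g)_*f_u=f_{\pi_gu},\qquad h\circ\rho_g=h.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega$ be the open set of points near which $R(g,x)=(g,\rho_g(x))$ is analytic. By (\ref{words}), $R$ has closed graph. Thus, for compact $C\subseteq X$, the set $\{(g,x):\rho_g(x)\in C\}$ is closed, and $R$ is continuous on its interior. There, $R$ is analytic, by the implicit function theorem applied to $n$ scalar equations of (\ref{words}) chosen by Lemma~\ref{lem:rank}. Exhausting $X$ by compact sets, Baire's theorem shows that $\Omega$ is dense.

Applying (\ref{invariance}) to inputs with a constant initial segment, observability gives
\begin{equation}\label{flows}
\rho_g\circ\Phi^u_t=\Phi_t^{\pi_gu}\circ\rho_g,\qquad t\geq0.
\end{equation}
This reads $R\circ A=B\circ R$, where $A(g,x)=(g,\Phi^u_t(x))$ and $B(g,x)=(g,\Phi^{\pi_gu}_t(x))$ are analytic diffeomorphisms of $G\times X$ onto open subsets. So $(g,x)\in\Omega$ if and only if $A(g,x)\in\Omega$. By Chow's theorem, $\Omega=\Omega_0\times X$, with $\Omega_0$ open and dense in $G$. Every element of $G$ is a product of two elements of $\Omega_0$, and the group law gives $\Omega_0=G$. Differentiating (\ref{flows}) at $t=0$, and using the empty word in (\ref{words}), yields (\ref{equivariance}).
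\end{proof}

A family of vector fields is \emph{bounded} if, in every chart, the fields and their $x$-derivatives of each order are uniformly bounded on compact sets. We call a sequence $(g_k)$ in $G$
\begin{itemize}
\item \emph{tame} if there are a subsequence, a sign $\epsilon=\pm1$ and a nonempty open $W\subseteq U$ such that, for each $u\in W$, the fields $f(\cdot,\pi_{g_k^\epsilon}u)$ are bounded along this subsequence;
\item \emph{returning} if there is a compact $C\subseteq X$ with $\rho_{g_k}(C)\cap C\neq\emptyset$ for all $k$.
\end{itemize}
The system is \emph{semibounded} if every sequence is tame. This can be checked without knowing $\rho$. It holds for every $G$ if the system is \emph{saturating}, i.e.\ if $\{f_u\}_{u\in U}$ is bounded. For scalings of a positive scalar input, it suffices that the rates are bounded as $u\to0$. Finally, the system is \emph{effective} if there is no $\eta\in\fg\setminus\{0\}$ with $f_{\pi_{\exp s\eta}u}=f_u$ for all $s$ and $u$.

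An action is \emph{proper} if the elements $g$ with $gC\cap C\neq\emptyset$ form a compact set for each compact $C$. We use the following classical results.
\begin{itemize}
\item[F1] The isometry group of a connected, locally compact metric space, with the compact-open topology, is locally compact and acts properly \cite{Dantzig1928}, \cite[Ch.~I, \S4]{KN1963}.
\item[F2] A locally compact group acting continuously and faithfully by smooth diffeomorphisms on a connected manifold is a Lie group, and the action is smooth \cite[Ch.~V]{MZ1955}.
\item[F3] A connected Lie group $H$ has a maximal compact subgroup $K$. It is connected, and $H$ is diffeomorphic to $K\times\R^d$ for some $d$ \cite[Ch.~XV]{Hochschild1965}.
\item[F4] If this $H$ acts smoothly and properly on $X$, there is a $K$-invariant submanifold $Z$ such that $(\ell,z)\mapsto\ell z$ induces a diffeomorphism $(H\times Z)/K\to X$. Here, $k\in K$ acts by $(\ell,z)\mapsto(\ell k^{-1},kz)$ \cite{Abels1974}.
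\item[F5] A homomorphism of Lie groups $\R\to H$ is either a proper map or has relatively compact image (Weil). A connected Lie subgroup is closed if it contains the closures of its one-parameter subgroups (Malcev) \cite[Ch.~XVI]{Hochschild1965}.
\end{itemize}

\section{The Mechanisms of Invariance}
Let $\hG$ be a connected Lie group and $\iota:G\to\hG$ a continuous homomorphism with dense image. Let $\hG$ act on a set $\hat U$, and let $j:U\to\hat U$ satisfy $j(\pi_gu)=\iota(g)j(u)$. Our normal form is
\begin{subequations}\label{normal}
\begin{align}
\frac{d}{dt}\hg&=\hg\,e,& \hu&=\hg^{-1}j(u),\label{common}\\
\frac{d}{dt}z&=f_z(z,\hu),& e&=h_e(z,\hu),\quad y=h_z(z).\label{variable}
\end{align}
\end{subequations}
The estimate $\hg$ lies in $\hG$, the error $e$ in the Lie algebra $\hat\fg$ of $\hG$, and $z$ in a manifold $Z$. The right-hand sides are smooth in $(\hg,z,u)$. Following \cite{Lang2021}, we call (\ref{common}) the common part and (\ref{variable}) the variable part.

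The system (\ref{system}) \emph{has a normal form} if there are such data, a compact subgroup $K\subseteq\hG$ acting smoothly on $Z$, and a smooth map $\Psi:\hG\times Z\to X$ such that
\begin{itemize}
\item $\Psi$ induces a diffeomorphism $(\hG\times Z)/K\to X$, with $K$ acting as in F4;
\item for each $u$, $\Psi$ carries the vector field and the output of (\ref{normal}) to those of (\ref{system}).
\end{itemize}
The state thus determines the estimate up to a factor in $K$. Compactness is essential here: without it, every irreducible invariant system would qualify, with $\hG=K=G$, $Z=X$ and $e=0$.

The normal form is \emph{strict} if $\hG=G$, $\hat U=U$, the maps $\iota$ and $j$ are identities, $K=\{1\}$, and all maps, including $\Psi^{-1}$, are analytic. It is then a global change of coordinates. For $G=\R$, the common part becomes $\frac{d}{dt}\hat p=e$, $\hu=\pi_{-\hat p}u$. This is the form of \cite{Lang2021}, except that $Z$ is an $(n-1)$-manifold rather than a subset of $\R^{n-1}$.

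\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:background}, an irreducible system has a normal form if and only if it is invariant and every returning sequence is tame. One can then take for $\hG$ the closure of $\rho(G)$ among the homeomorphisms of $X$, and for $K$ a maximal compact subgroup of $\hG$.

In particular, a semibounded irreducible system is invariant if and only if it has a normal form.
\end{theorem}
\begin{proof}
Suppose that a normal form is given. Then $\ell\,\Psi(\hg,z)=\Psi(\ell\hg,z)$ defines a smooth action of $\hG$ on $X$, which is proper because $K$ is compact. Replacing $(\hg,u)$ by $(\iota(g)\hg,\pi_gu)$ does not change $\hu$. Hence the system is invariant, and $\rho_g$ is the action of $\iota(g)$. If $(g_k)$ is returning, the $\iota(g_k)$ lie in a compact set. The fields $f_{\pi_{g_k}u}=\iota(g_k)_*f_u$ are then bounded, so $(g_k)$ is tame.

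Conversely, let the system be invariant and every returning sequence tame.

\emph{Step 1: derivative bounds.} Suppose that $x_k\to x$ and $x_k'=\rho_{g_k}(x_k)\to x'$, and write $\rho_k=\rho_{g_k}$. We claim that, in charts at $x$ and $x'$, the derivatives of each fixed order of $\rho_k$ at $x_k$ and of $\rho_k^{-1}$ at $x_k'$ are bounded in $k$.

It suffices to prove this along some subsequence of any given subsequence. The sequence is returning, and the claim is symmetric under $g_k\leftrightarrow g_k^{-1}$, $x\leftrightarrow x'$. So we may assume that $(f_{\pi_{g_k}u})_k$ is bounded for each $u$ in a nonempty open set $W$.

By Lemma~\ref{lem:rank}, choose $n$ fields among the $f_u$, $u\in W$, and their brackets, which form the columns of an invertible matrix $B$ near $x$. Also choose $n$ components of functions $\varphi_w$, with $w$ words in $W$, which form a chart $P$ at $x$. Let $B_k$ and $P_k$ be the same expressions with each $u$ replaced by $\pi_{g_k}u$. Only finitely many $u$ occur, so $B_k$ and $P_k$ are bounded near $x'$, with all derivatives. By (\ref{equivariance}), near $x_k$,
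\begin{equation}\label{key}
D\rho_k=(B_k\circ\rho_k)\,B^{-1},\qquad P=P_k\circ\rho_k .
\end{equation}
The first identity bounds $D\rho_k(x_k)$. Differentiating it $r$ times expresses the derivatives of order $r+1$ through those of order at most $r$ and bounded quantities. By induction, all derivatives of $\rho_k$ at $x_k$ are bounded. The second identity gives
\[
D\rho_k(x_k)^{-1}=DP(x_k)^{-1}DP_k(x_k'),
\]
which is bounded. The formulas for the derivatives of an inverse map now prove the claim.

\emph{Step 2: an invariant metric.} Fix a Riemannian norm $|\cdot|$, and relatively compact open sets $O_1\subseteq O_2\subseteq\cdots$ covering $X$. For $v\in T_xX$, define
\[
F_i(x,v)=\sup\{|D\rho_g(x)v|:\ g\in G,\ \rho_g(x)\in O_i\},
\]
with $\sup\emptyset=0$. Each $F_i$ is $G$-invariant, lower semicontinuous and absolutely homogeneous in $v$. It satisfies $F_i(x,v)\geq|v|$ for $x\in O_i$. By Step~1 and compactness, there are constants $M_{il}\geq1$ with $F_i(x,v)\leq M_{il}|v|$ for $x\in O_l$. Put
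\[
F=\sum_{i\geq1}2^{-i}F_i/M_{ii}.
\]
On $O_l$, the $i$-th term is at most $2^{-i}|v|$ whenever $i\geq l$. Hence, on each $O_l$, $F$ lies between two positive multiples of $|v|$. The infimum of $\int F(\gamma,\dot\gamma)\,dt$ over piecewise smooth paths $\gamma$ between two states is therefore a metric inducing the topology of $X$. Every $\rho_g$ is an isometry of this metric.

\emph{Step 3: the group of estimates.} Let $\hG$ be the closure of $\rho(G)$ in the isometry group, which is closed among the homeomorphisms, and put $\iota(g)=\rho_g$. The group $\hG$ is connected. By F1, it is locally compact and acts properly. Each $\ell\in\hG$ is a locally uniform limit of maps $\rho_{g_k}$. By Step~1, their derivatives of all orders are locally uniformly bounded, so $\ell$ is smooth by the Arzel\`a--Ascoli theorem. The same holds for $\ell^{-1}$. By F2, $\hG$ is a Lie group acting smoothly. By continuity, it preserves $h$.

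\emph{Step 4: the equations.} Take $K$ and $Z$ from F3 and F4, and put $\Psi(\hg,z)=\hg z$. Let $\hat U=\{\ell_*f_u:\ell\in\hG,\,u\in U\}$, with $\hG$ acting by push-forward, and let $j(u)=f_u$. Choose a linear complement $\mathfrak m$ of the Lie algebra of $K$ in $\hat\fg$. For $e\in\hat\fg$, write $e\cdot z$ for the value of its generator at $z$.

By F4, $(e,v)\mapsto e\cdot z+v$ is an isomorphism $\mathfrak m\oplus T_zZ\to T_zX$ for each $z\in Z$. We can thus define $h_e$ and $f_z$ by
\begin{equation}\label{split}
\hu(z)=h_e(z,\hu)\cdot z+f_z(z,\hu),
\end{equation}
and we set $h_z=h|_Z$. The resulting right-hand sides are smooth in $(\hg,z,u)$. Along (\ref{normal}), $\hg_*\hu=f_u$, and so
\[
\frac{d}{dt}(\hg z)=D\hg(z)\big(e\cdot z+f_z(z,\hu)\big)=f_u(\hg z).
\]
Moreover, $h(\hg z)=h_z(z)$.
\end{proof}

The theorem exhibits two mechanisms. The position in $\hG/K$ is stored by an integral feedback, whereas $K$ acts on $Z$ itself. For the one-parameter groups of \cite{Lang2021}, and for many others, a single orbit decides whether the second mechanism occurs. We call a function \emph{quasi-periodic} if it is the restriction of a continuous function on a torus, possibly trivial, to a dense one-parameter subgroup.

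\begin{theorem}\label{thm:strict}
Let $G$ have no nontrivial compact subgroup, let an irreducible system have a normal form, and fix any $x_0\in X$. Exactly one of the following holds.
\begin{itemize}
\item[(i)] The system has a strict normal form.
\item[(ii)] For some $\eta\in\fg\setminus\{0\}$, the curve $s\mapsto\rho_{\exp s\eta}(x_0)$, $s\in\R$, stays in a compact subset of $X$.
\end{itemize}
In case (ii), the maps $\rho_{\exp s\eta}$ are dense in a torus, possibly trivial, acting smoothly on $X$, and $s\mapsto f(x,\pi_{\exp s\eta}u)$ is quasi-periodic for all $x$ and $u$.
\end{theorem}
\begin{proof}
In a strict normal form, $\rho$ is left multiplication on $G\times Z$. Then (ii) would make the closure of $\exp\R\eta$ a nontrivial compact subgroup of $G$. So the two cases exclude each other.

Take $\hG$ and $K$ as in Theorem~\ref{thm:main}. By properness, (ii) holds for $\eta$ if and only if $\iota(\exp\R\eta)$ has compact closure. This closure is then a torus, and the last assertion follows from (\ref{equivariance}).

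Suppose that (ii) fails. Then $d\iota$ is injective, and by F5, every one-parameter subgroup of $\iota(G)$ is closed. By F5 again, $\iota(G)$ is closed, so $\iota$ is a covering map onto $\hG$. If $K$ were nontrivial, it would contain some $\iota(\exp\R\eta)$ with $\eta\neq0$, which is excluded. By F3, $\hG$ is thus simply connected, and $\iota$ is an isomorphism. By F4, $X$ is equivariantly diffeomorphic to $G\times Z$.

It remains to choose $Z$ analytic. The action is free, proper and analytic, so $Q=X/G$ is an analytic manifold and the projection $\beta:X\to Q$ is an analytic submersion. The submanifold $Z$ defines a smooth section $\sigma$ of $\beta$. Analytic maps are dense, and diffeomorphisms are open, in the strong $C^1$ topology \cite{Grauert1958}, \cite[Ch.~2]{Hirsch1976}. Hence there is an analytic $\tilde\sigma:Q\to X$, close to $\sigma$, such that $\beta\circ\tilde\sigma$ is a diffeomorphism. Replace $Z$ by the image of the analytic section $\tilde\sigma\circ(\beta\circ\tilde\sigma)^{-1}$. Then $\Psi$ is an analytic diffeomorphism. Applying (\ref{split}) to the fields $f_u$ defines analytic maps $h_e$ and $f_z$ on $Z\times U$. Since $(\rho_{\hg}^{-1})_*f_u=f_{\pi_{\hg}^{-1}u}$, Step~4 gives a strict normal form.
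\end{proof}

In case (i), $\hg$ is an estimate in the following sense. Suppose that $x_*$ is a globally attracting steady state for a constant input $u_*$. After translating $Z$, we may assume that $x_*\in Z$. For the input $\pi_gu_*$, every solution tends to $\rho_g(x_*)$, so $\hg(t)\to g$ and $\hu(t)\to u_*$. For $G=\R$, the components $\delta_p$ and $\delta_z$ of $\Psi^{-1}$ are global analytic solutions of the equations $E_\rho\delta_p=1$ and $E_\rho\delta_z=0$ of \cite{Lang2021}, where $E_\rho$ is the generator of $\rho$.

A quasi-periodic function with a limit at $+\infty$ or $-\infty$ is constant, because each half of a dense one-parameter subgroup of a torus is dense. This rules out case (ii) for common rate laws.

\begin{corollary}\label{cor:one}
Let $G=\R$.
\begin{itemize}
\item[(a)] Consider an irreducible effective system. Suppose that, for all $u$ in a nonempty open set $W$, $f_{\pi_pu}$ converges locally uniformly with all $x$-derivatives as $p\to-\infty$, or that it does so as $p\to+\infty$. Then the system is invariant if and only if it has a strict normal form.
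\item[(b)] Let $G$ act nontrivially on an open interval $U$. Then all irreducible effective invariant systems have a strict normal form if and only if the action has a fixed point in $U$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Every real sequence has a subsequence that is nonnegative or nonpositive, so the system is semibounded. If it is invariant, Theorems~\ref{thm:main} and~\ref{thm:strict} apply. In case (ii), $p\mapsto f(x,\pi_pu)$ would be constant for $u\in W$, and by analyticity for all $u$. This contradicts effectiveness. The converse is part of Theorem~\ref{thm:main}.

(b) If there is a fixed point, some nonconstant orbit $W$ is an open interval with an endpoint in $U$. The points of $W$ tend to this endpoint in one time direction, so (a) applies. If there is none, $p\mapsto\pi_pu_0$ is an analytic diffeomorphism $\R\to U$ that turns the action into translation. Section~\ref{sec:rotation} then gives a counterexample.
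\end{proof}

Part (a) covers every irreducible scale-invariant system on $U=(0,\infty)$ whose rates depend on $u$ and extend smoothly to $u=0$. In particular, it covers those that are affine or polynomial in $u$, without any assumption on stability or relative degree. The next corollary allows several inputs. Its rate laws include all sums and products of Michaelis--Menten and Hill terms in the inputs, with state-dependent coefficients.

\begin{corollary}\label{cor:hill}
Let $X\subseteq\R^n$ be open and $U=(0,\infty)^m$. Let $G=\R^d$ act by $u_i\mapsto e^{\langle c_i,p\rangle}u_i$, with $c_i\in\R^d$. Suppose that each component of $f$ has the form
\[
\frac{\sum_{\alpha\in A}a_\alpha(x)u^\alpha}{\sum_{\alpha\in A}b_\alpha(x)u^\alpha},
\]
with $A\subset\R^m$ finite and nonempty, $a_\alpha$ and $b_\alpha$ analytic, and $b_\alpha>0$. If the system is irreducible and effective, it is invariant if and only if it has a strict normal form.
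\end{corollary}
\begin{proof}
Each component is a smooth function of $x$ and of the weights $u^\alpha/\sum_{\alpha'\in A}u^{\alpha'}$, which lie in a compact simplex. So the system is saturating. The weights converge along every one-parameter subgroup as $s\to\infty$. Case (ii) of Theorem~\ref{thm:strict} would therefore contradict effectiveness.
\end{proof}

For some groups, the second mechanism is excluded by the group law alone.

\begin{theorem}\label{thm:groups}
For a connected Lie group $G$ without nontrivial compact subgroups, the following are equivalent.
\begin{itemize}
\item[(a)] For each $\eta\in\fg\setminus\{0\}$, the set $\{e^{s\ad\eta}\}_{s\in\R}$ is unbounded.
\item[(b)] For every analytic action of $G$ on an input manifold, every irreducible, effective and semibounded invariant system has a strict normal form.
\end{itemize}
If (a) fails, there is a saturating counterexample to (b).
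\end{theorem}
\begin{proof}
Assume (a), and consider a system as in (b). By effectiveness and (\ref{equivariance}), $d\iota$ is injective. In case (ii) of Theorem~\ref{thm:strict}, the operators $\Ad\iota(\exp s\eta)$ on $\hat\fg$ are bounded. On $d\iota(\fg)\cong\fg$, they equal $e^{s\ad\eta}$. This contradicts (a), so case (i) holds.

Now let $\{e^{s\ad\eta}\}$ be bounded for some $\eta\neq0$. We first enlarge $G$ by a device from the theory of non-closed Lie subgroups (compare \cite{Goto1973}). By F3, $G$ is simply connected. The closure of $\{e^{s\ad\eta}\}$ is therefore a torus $T$ of automorphisms of $G$, all of which fix $\exp\eta$. The element $c=(\exp\eta,e^{-\ad\eta})$ is central in $G\rtimes T$. By F5, it generates a discrete subgroup. Put $H=(G\rtimes T)/\langle c\rangle$, and let $\kappa:G\to H$ be the natural map. Then $d\kappa$ is injective. Since $\kappa(\exp\eta)$ lies in the image of $T$, the set $\kappa(\exp\R\eta)$ is relatively compact.

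Let $E_1,\ldots,E_d$ be a basis of left-invariant fields on $H$. Choose an analytic $\psi:H\to\R$ with a positive maximum attained at a single point, and with every iterated derivative $E_{i_1}\cdots E_{i_r}\psi$ bounded. To obtain $\psi$, start from a compactly supported smooth function with a unique, nondegenerate positive maximum. Embed $H$ as a closed analytic submanifold of a Euclidean space \cite{Grauert1958}. Then apply Whitney's theorem \cite{Whitney1934}, which gives analytic approximations with prescribed errors and prescribed orders of differentiation on the successive layers of a compact exhaustion.

Consider the system with states $(\ell,z)\in H\times\R$, inputs $(a,v)\in H\times\R^d$, and
\[
\frac{d}{dt}\ell=\sum_i\tanh(v_i)E_i(\ell),\quad \frac{d}{dt}z=\psi(a^{-1}\ell),\quad y=z.
\]
It is saturating, and its solutions exist for all times. Varying $v$ spans the directions of $H$, and $\psi\not\equiv0$ supplies the remaining one, so the system is accessible. The output gives $z$, and the unique input value $a$ that maximizes $\frac{d}{dt}y(0)$ determines $\ell$. So the system is observable.

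It is invariant under $\pi_g(a,v)=(\kappa(g)a,v)$, with $\rho_g(\ell,z)=(\kappa(g)\ell,z)$. It is effective because $d\kappa$ is injective. Case (ii) of Theorem~\ref{thm:strict} holds for $\eta$, so there is no strict normal form.
\end{proof}

Condition (a) fails for $G=\R$, but it holds for the group $u\mapsto au+b$, $a>0$, of gains and offsets. Indeed, each nonzero element of its Lie algebra has an adjoint operator that either has a nonzero real eigenvalue or is nonzero and nilpotent. On $U=\R$, effectiveness just means that $f$ depends on $u$. Hence every irreducible saturating system that depends on its input and has this invariance is globally of the form (\ref{variable}), with
\[
\frac{d}{dt}\hat a=\hat a\,e_1,\qquad\frac{d}{dt}\hat b=\hat a\,e_2,\qquad\hu=\frac{u-\hat b}{\hat a}.
\]

\section{Examples}\label{sec:examples}
\subsection{Invariance by rotation}\label{sec:rotation}
Let $\omega_1,\ldots,\omega_r>0$ be rationally independent. For $x\in\C^r$ and $u\in\R$, consider
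\[
\frac{d}{dt}x_\nu=-x_\nu+e^{i\omega_\nu u},\qquad y=\sum_\nu|x_\nu|^2 .
\]
The functions $1$, $\cos\omega_\nu u$ and $\sin\omega_\nu u$ are linearly independent. Hence the differences $f_u-f_{u'}$ span $\C^r$ over $\R$, and the function
\[
u\mapsto L_{f_u}h(x)=-2h(x)+2\sum_\nu\operatorname{Re}(\bar x_\nu e^{i\omega_\nu u})
\]
determines $x$. The system is thus irreducible. It is also saturating and effective. Each constant input yields a globally exponentially stable steady state with $y=r$.

The system is translation-invariant, with $\rho_p(x)=(e^{i\omega_\nu p}x_\nu)_\nu$. Replacing $u$ by $\log u$ makes it scale-invariant. In the normal form of \cite{Lang2021}, observability would force $\rho_p$ to be the shift $\hat p\mapsto\hat p+p$. But here $\rho_p(0)=0$, and for $r=1$ even $\rho_{2\pi/\omega_1}=\mathrm{id}$. So \cite[Theorem~1]{Lang2021} fails already in the plane.

In our normal form, $\hG=K$ is the $r$-torus, $Z=X$ and $e=0$. For $r\geq2$, some orbits of $\rho$ are not closed. Since proper actions have closed orbits, $\iota$ cannot be chosen onto, and the enlargement of $G$ is unavoidable.

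\subsection{Rates that diverge at both ends}
Let $X=\{x\in\R^2:x_1>0\text{ or }x_2>0\}$, $U=(0,\infty)$, and
\[
\frac{d}{dt}x_1=u-x_1,\qquad\frac{d}{dt}x_2=\frac1u-x_2,\qquad y=x_1x_2 .
\]
The set $X$ is forward invariant, and $(u,1/u)$ is globally stable for constant $u$. The differences $f_u-f_{u'}$ span $\R^2$, and $u\mapsto L_{f_u}h=ux_2+x_1/u-2x_1x_2$ determines $x$. The system is thus irreducible. It is scale-invariant, with $\rho_p(x)=(e^px_1,e^{-p}x_2)$.

This action is free and its generator vanishes nowhere, so canonical coordinates exist near every state. However, $\rho_k(e^{-k},1)=(1,e^{-k})$, so the sequence $p_k=k$ is returning. It is not tame, because $f_u$ diverges both as $u\to0$ and as $u\to\infty$. By Theorem~\ref{thm:main}, the system has no normal form, strict or otherwise. The boundedness condition can therefore not be dropped, even for free actions.

\subsection{Both mechanisms in one system}
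Let $G=\C\setminus\{0\}$ scale and rotate a planar input $u\in\C$. For $r>0$ and $w\in\C$, put $s=u/\sqrt{r^2+|u|^2}$ and
\[
\frac{d}{dt}r=r\big(|s|^2-\tfrac12\big),\qquad\frac{d}{dt}w=s-w,\qquad y=|w|^2 .
\]
The system is saturating, and the fields $f_u-f_0=(r|s|^2,s)$ span each tangent space. As $u\to\infty$ along rays, $L_{f_u}h=2\operatorname{Re}(\bar ws)-2|w|^2$ determines $w$. If $w\neq0$, it also determines $r$. If $w=0$, then $L_{f_u}^2h=2|s|^2$ does. The system is thus irreducible, and it is invariant with $\rho_g(r,w)=(|g|r,gw/|g|)$.

A normal form is given by $\hG=G$, the unit circle $K$, $Z=\C$ and $\Psi(\hg,z)=(|\hg|,\hg z/|\hg|)$, with $\hu=u/\hg$ and
\[
e=\frac{|\hu|^2}{1+|\hu|^2}-\frac12,\qquad\frac{d}{dt}z=\frac{\hu}{\sqrt{1+|\hu|^2}}-z,\qquad y=|z|^2.
\]
The amplitude of the input is tracked by integral feedback, while its direction is absorbed by a compact symmetry. Rotations fix the states with $w=0$, so $K$ cannot be removed.

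\section{Discussion}
For irreducible analytic systems with semibounded rates, invariance under a connected Lie group always results from integral feedback and compact symmetry. Neither freeness nor properness of the state transformations has to be assumed. The conclusion of \cite{Lang2021} that there is only one mechanism is not true in general. It does hold globally, with $Z$ a manifold, for the effective irreducible systems of Corollaries~\ref{cor:one}(a) and~\ref{cor:hill}, which include the usual input-affine and Hill-type models. For scalar inputs, the examples show what can go wrong otherwise: the rates may oscillate indefinitely as the input is rescaled, or diverge at both ends of the input range.

Our general normal form is shown to be smooth, and we prove analyticity only in the strict case. The construction is not explicit, since it relies on a global slice. We have also not treated reducible systems or the time-dependent transformations of \cite{Lang2017}, for which the corresponding questions remain to be studied.

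\end{document}
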